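# A short proof of convergence for scheduling and control over networks using MPC with time-varying terminal ingredients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wildhagen and Allgöwer proved that an initially feasible model predictive controller with periodic terminal ingredients stays feasible and converges. They assume strict dissipativity, together with invariance, decrease and lower-bound conditions on the terminal ingredients. From this they derived conditions for two networked setups with linear plants and quadratic costs, control over a token bucket network and actuator scheduling. We give short, self-contained proofs of all three theorems without additional hypotheses. The proofs use one fact: the cost already incurred plus the cost currently predicted never increases. The general theorem follows by summing the dissipation inequality once, with no rotated optimization problem and no Lyapunov function. The two networked theorems need no dissipativity argument at all.

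## 1 Introduction

When a controller reaches its actuators through a network of limited capacity, it must decide when to transmit as well as what to transmit. Rollout approaches make both decisions by model predictive control (MPC) [2, 3, 4]. Since the network may not permit a transmission at every step, a terminal region that is invariant in one step is often unavailable.

Wildhagen and Allgöwer [1] address this with periodic terminal regions and costs in the sense of Lazar and Tetteroo [5]. They prove a general convergence theorem and apply it to two Networked Control Systems (NCSs), for which the terminal costs are computed from linear matrix inequalities (LMIs).

Their analysis passes through economic MPC, because the stage cost of the token bucket setup is not positive definite. One identifies the optimal average cost, constructs a storage function, and studies an equivalent problem with rotated costs. The central steps are referred in [1] to [4, 5, 6]. A written-out version for cyclic horizons is given in [7], and the later overview [8] takes the same route. Rotated costs also underlie recent stability results for economic MPC [9].

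In this paper, we follow the whole trajectory that consists of the closed-loop past and the current prediction. Its total cost cannot increase (Lemma 1). Under the hypotheses of [1], the general theorem then takes one summation. For the token bucket network we bypass that theorem. The stage cost at time $k$ is a positive definite function of the plant state at time $k$ and the held input at time $k+1$, so a finite total cost already forces both to zero.

The ingredients have precedents. Appending a terminal input is the classical MPC argument [10], and the resulting inequality for the unrotated cost is used for average performance in [11]. Comparing the costs of whole trajectories is the viewpoint of Bertsekas's cost improvement proof for rollout [12, Proposition 2.1]; past costs are also included in the convergence argument of [13]. Inferring convergence from a cost that observes the state is the idea of detectability [14]. The terminal ingredients and LMIs are those of [1]. Our contribution is the shorter derivation that results from combining these ideas.

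Section 2 treats the general MPC scheme and Section 3 the two NCS setups. Section 4 compares the argument with the existing ones, and Section 5 concludes. Theorems 1–3 are numbered as in [1].

We write $\mathbb I_{[a,b]}$ for the integers in $[a,b]$, $\|v\|_W^2:=v^\top Wv$, and $\operatorname{dist}(x,S):=\inf_{y\in S}\|x-y\|$. The notation $W>0$ ($W\ge0$) means that $W$ is symmetric and positive (semi)definite, and $\star$ marks blocks determined by symmetry. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at zero.

## 2 MPC with periodic terminal ingredients

### 2.1 MPC setup

Consider the system
$$x(k+1)=f(x(k),u(k))$$
with constraints $x(k)\in\mathbb X\subseteq\mathbb R^n$ and $u(k)\in\mathbb U\subseteq\mathbb R^m$, and a stage cost $\ell:\mathbb X\times\mathbb U\to\mathbb R$. Fix a horizon $N\ge1$, a period $M\ge1$, terminal regions $\mathbb S_j\subseteq\mathbb X$ and terminal costs $F_j:\mathbb S_j\to\mathbb R$. Throughout, the phase index $j$ is read modulo $M$, and the initial phase $j_0$ is arbitrary.

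At time $k$, the controller solves the problem $\mathcal P(x(k),k)$:
$$
\begin{aligned}
V^*(x(k),k)=\min\ &\sum_{i=0}^{N-1}\ell(x(i|k),u(i|k))+F_{j_0+k}(x(N|k))\\
\text{s.t. }\ &x(i+1|k)=f(x(i|k),u(i|k)),\\
&(x(i|k),u(i|k))\in\mathbb X\times\mathbb U,\quad i\in\mathbb I_{[0,N-1]},\\
&x(0|k)=x(k),\quad x(N|k)\in\mathbb S_{j_0+k}.
\end{aligned}
$$
It applies the first input of a minimizer as $u(k)$. As in [1], the scheme presupposes that a feasible problem has a minimizer. Remark 2 shows how to dispense with this, and Remark 4 verifies it for both NCS setups.

### 2.2 Recursive feasibility and convergence

Fix a constant $\bar\ell\in\mathbb R$ and a nonempty set $\bar{\mathbb X}\subseteq\mathbb X$.

**Assumption 1.** There are $\lambda:\mathbb X\to\mathbb R$ and $\rho\in\mathcal K_\infty$ such that
$$\rho(\operatorname{dist}(x,\bar{\mathbb X}))\le \ell(x,u)-\bar\ell+\lambda(x)-\lambda(f(x,u))\tag{1}$$
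for all $(x,u)\in\mathbb X\times\mathbb U$ with $f(x,u)\in\mathbb X$.

**Assumption 2.** For every $j$ and every $x\in\mathbb S_j$, there is a $u\in\mathbb U$ such that
$$f(x,u)\in\mathbb S_{j+1}\quad\text{and}\quad \ell(x,u)-\bar\ell+F_{j+1}(f(x,u))\le F_j(x).\tag{2}$$

**Assumption 3.** For every $j$, $F_j+\lambda\ge0$ on $\mathbb S_j$.

**Remark 1.** These assumptions follow from those of [1] when $\bar\ell$ is the optimal average cost $\ell^*_{av}$. Assumption 1 of [1] gives (1). Its Assumptions 2 and 3 give (2), with $u$ supplied by the terminal controller. Its Assumption 4 says that $F_j+\lambda$ has minimum zero. We do not use continuity of the data, invariance of $\bar{\mathbb X}$, or the location of that minimum.

**Definition 1.** A *plan at time $k$* is a trajectory of the system with states $\xi(0),\dots,\xi(k+N)$ and inputs $v(0),\dots,v(k+N-1)$ that starts at $\xi(0)=x(0)$, satisfies the constraints, and ends in $\mathbb S_{j_0+k}$. Its *total cost* is
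$$\sum_{t=0}^{k+N-1}\big(\ell(\xi(t),v(t))-\bar\ell\big)+F_{j_0+k}(\xi(k+N)).$$

The feasible points of $\mathcal P(x(k),k)$ correspond to the plans at time $k$ that begin with the inputs $u(0),\dots,u(k-1)$ already applied. On these plans, the total cost differs from the MPC objective by a constant. The controller therefore selects a cheapest one, which we call $\pi_k$, with total cost $J_k$. Since $u(k)$ is taken from $\pi_k$, the first $k+1$ steps of $\pi_k$ are steps of the closed loop.

**Lemma 1.** If Assumption 2 holds and $\mathcal P(x(0),0)$ is feasible, then $\mathcal P(x(k),k)$ is feasible for all $k\ge0$, and
$$J_k\le J_0=V^*(x(0),0)-N\bar\ell.$$

*Proof.* Given $\pi_k$, append the input that Assumption 2 provides at its final state. By (2), the result is a plan at time $k+1$ with total cost at most $J_k$. It begins with $u(0),\dots,u(k)$, so it is a feasible point of $\mathcal P(x(k+1),k+1)$. Hence $J_{k+1}\le J_k$, and the claim follows by induction. ∎

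**Theorem 1.** If Assumptions 1–3 hold and $\mathcal P(x(0),0)$ is feasible, then $\mathcal P(x(k),k)$ is feasible for all $k\ge0$, and $x(k)$ converges to $\bar{\mathbb X}$.

*Proof.* Feasibility is given by Lemma 1. Sum (1) along $\pi_k$, and on the left keep only the first $k+1$ of the nonnegative terms. With $\xi(k+N)$ the final state of $\pi_k$, this gives
$$
\begin{aligned}
\sum_{t=0}^{k}\rho(\operatorname{dist}(x(t),\bar{\mathbb X}))
&\le J_k+\lambda(x(0))-(F_{j_0+k}+\lambda)(\xi(k+N))\\
&\le J_0+\lambda(x(0)),
\end{aligned}
$$
where the last step uses Lemma 1 and Assumption 3. The bound does not depend on $k$, so the summands tend to zero. Since $\rho\in\mathcal K_\infty$, so does $\operatorname{dist}(x(t),\bar{\mathbb X})$. ∎

**Remark 2.** Optimality entered only through the comparison with the appended plan. If the minimum is not attained, or not computed, the controller may use any feasible point that costs no more than that plan. Such a point always exists, namely the appended plan itself. All results then remain valid, with $V^*(x(0),0)$ replaced by the objective value of the initial solution.

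## 3 Application to Networked Control Systems

In both setups below, $\ell$ and $F_j$ are nonnegative, and we verify Assumption 2 with $\bar\ell=0$. Dropping the predicted part of $J_k$ in Lemma 1 then gives
$$\sum_{k=0}^\infty\ell(x(k),u(k))\le V^*(x(0),0).\tag{3}$$
Convergence will be read off from (3). The LMIs enter through the following form of the Schur complement argument.

**Lemma 2.** Let $W,X>0$ and $\begin{bmatrix}W^{-1}&H\\H^\top&X\end{bmatrix}\ge0$. Then $\|HX^{-1}z\|_W^2\le\|z\|_{X^{-1}}^2$ for all $z$.

*Proof.* At the vector $(-WHX^{-1}z,\ X^{-1}z)$, the quadratic form of the block matrix equals $\|z\|_{X^{-1}}^2-\|HX^{-1}z\|_W^2$. ∎

### 3.1 Control over a token bucket network

The state $x=(x_p,u_s,\beta)$ consists of the plant state $x_p\in\mathbb R^{n_p}$, the held input $u_s\in\mathbb R^{m_p}$ and the bucket level $\beta$. The input $u=(u_c,\gamma)$ consists of a control value and a transmission decision. The constraint sets are
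$$\mathbb X=\mathbb X_p\times\mathbb U_p\times\mathbb I_{[0,b]},\qquad \mathbb U=\mathbb U_p\times\{0,1\},$$
where $\mathbb X_p$ and $\mathbb U_p$ are closed and contain the origin.

Write $z:=(x_p,u_s)$, and let $w:=(1-\gamma)u_s+\gamma u_c$ be the input that acts on the plant. With integers $1\le g\le c\le b$, the dynamics are
$$
z^+=\tilde Az+\tilde Bw,\qquad \beta^+=\min\{\beta+g-\gamma c,\ b\},\qquad
\tilde A=\begin{bmatrix}A&0\\0&0\end{bmatrix},\quad \tilde B=\begin{bmatrix}B\\I\end{bmatrix}.
$$
In particular, $u_s^+=w$. The stage cost, with $Q,R>0$, is
$$\ell(x,u)=\|x_p\|_Q^2+(1-\gamma)\|u_s\|_R^2+\gamma\|u_c\|_R^2=\|x_p\|_Q^2+\|u_s^+\|_R^2,\tag{4}$$
where the second equality holds because $\gamma\in\{0,1\}$.

Let $M:=\lceil c/g\rceil$. The base schedule transmits in phase $0$ and holds the input in the other phases. Holding is itself a linear feedback, so both cases read $w=K_jz$, with
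$$(\gamma_0,K_0):=(1,K),\qquad(\gamma_j,K_j):=(0,[\,0\ \ I\,]),\quad j\in\mathbb I_{[1,M-1]},$$
for a gain $K$ fixed below.

**Assumption 4.** The sets $\mathbb Z_j\subseteq\mathbb X_p\times\mathbb U_p$ are closed, contain the origin, and satisfy $(\tilde A+\tilde BK_j)\mathbb Z_j\subseteq\mathbb Z_{j+1}$ for all $j$.

Set $\theta_0:=c-g$ and $\theta_j:=(j-1)g$ for $j\in\mathbb I_{[1,M-1]}$. The terminal ingredients of [1] can be written as
$$\mathbb S_j=\{(z,\beta)\in\mathbb Z_j\times\mathbb I_{[0,b]}:\ z=0\text{ or }\beta\ge\theta_j\},\qquad F_j(x)=\|z\|_{P_j}^2.\tag{5}$$
The thresholds satisfy
$$0\le\theta_{j+1}\le\min\{\theta_j+g-\gamma_jc,\ b\}\quad\text{for all }j.\tag{6}$$
Indeed, $(M-1)g<c\le b$ shows that all thresholds lie in $[0,b]$. Moreover, $\theta_j+g-\gamma_jc=jg$ for $j\in\mathbb I_{[0,M-1]}$. This equals $\theta_{j+1}$ if $j\le M-2$, and it is at least $c-g=\theta_0$ if $j=M-1$.

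**Theorem 2.** Suppose that there are $X_0,\dots,X_{M-1}>0$ and a matrix $Y_0$ such that, with $Y_j:=[\,0\ \ I\,]X_j$ for $j\in\mathbb I_{[1,M-1]}$,
$$
\begin{bmatrix}
X_{j+1}&0&0&\tilde AX_j+\tilde BY_j\\
0&Q^{-1}&0&[\,I\ \ 0\,]X_j\\
0&0&R^{-1}&Y_j\\
\star&\star&\star&X_j
\end{bmatrix}\ge0\quad\text{for all }j.\tag{7}
$$
Let Assumption 4 hold with $K=Y_0X_0^{-1}$, and use (5) with $P_j=X_j^{-1}$. If $\mathcal P(x(0),0)$ is feasible, then $\mathcal P(x(k),k)$ is feasible for all $k\ge0$, and $x_p(k)$ and $u_s(k)$ converge to zero.

*Proof.* We verify (2) with $\bar\ell=0$. Let $(z,\beta)\in\mathbb S_j$. If $z=0$, take $u=(0,0)$. Then $z^+=0$, $\beta^+\in\mathbb I_{[0,b]}$, and all costs in (2) vanish.

If $z\ne0$, then $\beta\ge\theta_j$. Take $u=(\gamma_jK_jz,\ \gamma_j)$, so that $w=K_jz$. Assumption 4 gives $z^+\in\mathbb Z_{j+1}$, and (6) gives $\theta_{j+1}\le\beta^+\le b$. The successor thus lies in $\mathbb S_{j+1}$. Since $w=u_s^+\in\mathbb U_p$, we also have $u\in\mathbb U$.

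Now apply Lemma 2 to (7) with $W=\operatorname{diag}(P_{j+1},Q,R)$ and $X=X_j$. As $Y_jX_j^{-1}=K_j$, we have $HX^{-1}z=(z^+,x_p,w)$, and hence
$$\|z^+\|_{P_{j+1}}^2+\|x_p\|_Q^2+\|w\|_R^2\le\|z\|_{P_j}^2.$$
This completes (2). Lemma 1 gives feasibility, and (3) and (4) give
$$\sum_{k=0}^\infty\big(\|x_p(k)\|_Q^2+\|u_s(k+1)\|_R^2\big)\le V^*(x(0),0).$$
Since $Q,R>0$, both sequences converge to zero. ∎

**Remark 3.** This is Theorem 2 of [1], and Assumption 4 is Assumption 5 there. The matrix $\tilde A+\tilde BK_j$ is called $A''$ in [1] for $j=0$ and $A'$ otherwise. For $j=0$, (7) is the first LMI of that theorem, in which the block $[\,I\ \ 0\,]X_0$ and its transpose are printed in interchanged positions. For $j\ge1$, the second and third blocks of the last column stack to $X_j$, which gives the second LMI.

### 3.2 Actuator scheduling

In this setup, which originates in [2], one of $M$ actuators is served at each step and the others apply zero. The input is $u=(u_c,\sigma)$ with $\sigma\in\mathbb I_{[0,M-1]}$, and neither $x$ nor $u_c$ is constrained. Let $\Pi_\sigma$ extract the block of $u_c$ that belongs to actuator $\sigma$, and let $\Omega_\sigma:=\Pi_\sigma^\top\Pi_\sigma$. With $Q>0$ and $R=\operatorname{diag}(R_0,\dots,R_{M-1})>0$, the model is
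$$f(x,u)=Ax+B\Omega_\sigma u_c,\qquad \ell(x,u)=\|x\|_Q^2+u_c^\top\Omega_\sigma Ru_c=\|x\|_Q^2+\|\Pi_\sigma u_c\|_{R_\sigma}^2.$$
Fix a base schedule $\sigma_0,\dots,\sigma_{M-1}\in\mathbb I_{[0,M-1]}$.

**Theorem 3.** Suppose that there are $X_j>0$ and matrices $Y_j$ such that
$$
\begin{bmatrix}
X_{j+1}&0&0&AX_j+B\Omega_{\sigma_j}Y_j\\
0&Q^{-1}&0&X_j\\
0&0&R_{\sigma_j}^{-1}&\Pi_{\sigma_j}Y_j\\
\star&\star&\star&X_j
\end{bmatrix}\ge0\quad\text{for all }j.
$$
Use $\mathbb S_j=\mathbb R^n$ and $F_j(x)=\|x\|_{P_j}^2$ with $P_j=X_j^{-1}$. Then $x(k)$ converges to zero for every $x(0)$.

*Proof.* Every problem is feasible, since the states are unconstrained. For $u=(Y_jX_j^{-1}x,\ \sigma_j)$, Lemma 2 with $W=\operatorname{diag}(P_{j+1},Q,R_{\sigma_j})$ and $X=X_j$ reads
$$F_{j+1}(f(x,u))+\ell(x,u)\le F_j(x).$$
This is (2) with $\bar\ell=0$. By (3), $\sum_k\|x(k)\|_Q^2<\infty$. ∎

**Remark 4.** In both setups, every feasible problem has a minimizer. There are finitely many schedules over the horizon, so it suffices to fix a feasible one. Control values that are not transmitted can be set to zero without changing the trajectory or the cost. The remaining values range over a closed set, on which the objective is continuous and, since $R>0$, coercive.

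## 4 Comparison with existing proofs

Table 1 lists the steps of the rotated-cost argument, as written out in [7] and applied in [1], and shows which of them remain.

**Table 1.** Steps of the convergence proofs.

| Step | Rotated-cost argument | This paper |
|---|---|---|
| Check the terminal conditions for the NCSs | yes | yes |
| Append a terminal input | yes | yes |
| Transfer the terminal decrease to the rotated costs | yes | no |
| Show that two problems have the same minimizers | yes | no |
| Establish the decrease and a lower bound of a rotated value function | yes | replaced by one summation |
| Determine the optimal average cost of each NCS | yes | no |
| Find a storage function for each NCS and check (1) and Assumption 3 | yes | no |

For Theorem 1, the gain comes from the order of the argument. Even if one shortens the usual proof by working directly with $V^*+\lambda$, inequality (1) is needed twice: along the closed loop for the decrease, and along the prediction for the lower bound. A plan contains both pieces, so a single summation suffices.

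For Theorem 2, the economic MPC analysis disappears. To see why a Lyapunov argument calls for it, take a state with $x_p=0$, $u_s\ne0$ and $\beta\ge c-g$. Transmitting zero brings $z$ to the origin at no cost, so $V^*=0$ although $z\ne0$. Thus $V^*$ is not positive definite in $z$, and [1, 7] add a quadratic storage function in $u_s$ to repair this. Convergence does not require the repair. By (4), every held input except the initial one has been charged in the preceding step, and the initial one does not affect the limit.

## 5 Summary and outlook

We have derived the three convergence theorems of [1] from the monotonicity of the total cost of a plan. The general theorem requires one summation of the dissipation inequality. The two NCS theorems follow from summability of the stage cost, once the terminal conditions have been checked.

Like the theorems of [1], ours concern feasibility and convergence of the nominal closed loop, and we make no claim about Lyapunov stability. It would be interesting to see whether the same accounting shortens the analysis of rollout schemes with disturbances or output feedback.
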